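# The Optimal Coherence Threshold for the Linear Stability of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) cannot remain near a minimum that is too sharp. Dexter et al. (2024) bounded the admissible sharpness in terms of the learning rate $\eta$, the batch size $B$, the sample size $n$ and a coherence measure $\sigma$ of the per-sample Hessians. They asked for the true dependence on these quantities. We give a divergence condition for every real moment $r\ge1$. It uses a smaller coherence $\tau\le\sigma$, and as a function of $\tau$ it is exactly optimal for all parameter values. As a function of $\sigma$, the mean-square threshold is exactly optimal outside a window $\sigma\asymp\sqrt{n/B}$, and optimal within a factor $\min\{5/4,1+2/B\}$ inside it. For every $r>1$, the largest stable sharpness has order $\eta^{-1}\min\{1,\sigma^{r/(r-1)}B/n\}$. We also find the exact mean-square threshold of SGD with momentum for arbitrary positive semidefinite Hessians, and the order of its optimal bound in terms of $\tau$.

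## 1 Introduction

An overparameterized model has many minima that fit the training data, and the optimizer decides which one is found. Linear stability explains part of this choice. Gradient descent is repelled by a minimum whose Hessian $H$ has sharpness $\lambda_1(H)>2/\eta$, and neural network training often runs close to this boundary (Cohen et al., 2021). For SGD, the boundary also depends on how the curvature is divided among the samples (Wu et al., 2018).

Dexter et al. (2024) summarized this division by one number, the coherence $\sigma$. When $\sigma^2B\ll n$, they proved mean-square divergence once $\eta\lambda_1(H)$ exceeds about $\sigma\sqrt{B/n}$. Their stable examples reach only about $2\sigma B/n$. They listed closing this gap, and treating momentum, as open questions.

In this paper we show that the answer in this regime is about $2\sigma^2B/n$, so neither earlier bound has the right order. Our method reduces the matrix dynamics to scalar dynamics, and it applies to every moment $r\ge1$.

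**Contributions:**

- We prove a lower bound on the $r$-th moment of the iterates for every real $r\ge1$ and every number of steps (Theorem 1). For $r=2$, the resulting threshold has a closed form and improves that of Dexter et al. by an unbounded factor.
- We show that the growth rate and the threshold are both attained, for all $r,n,B,\tau$. We also determine the best threshold in terms of $\sigma$, to the accuracy stated in the abstract (Theorem 2).
- We show that the first moment has a transition at $\sigma=2$, and that the results cannot extend to $r<1$.
- For heavy-ball momentum, we give the exact critical learning rate of every family of Hessians (Theorem 3), and a coherence condition that is optimal up to a constant (Theorem 4). It contains a regime, proportional to $\tau^4$, that commuting Hessians cannot reach.

**Related Work:** The closest work is Dexter et al. (2024), which follows Wu et al. (2018; 2022). Chang & Khanna (2025) carried its bounds over to perturbed SGD and sharpness-aware minimization, with the same gap. Section 3.2.1 gives a detailed comparison.

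A second line of work characterizes stability through all the Hessians at once. Défossez & Bach (2015) and Jain et al. (2018) treat least squares, and Ma & Ying (2021) give tensor criteria for integer moments. Mulayoff & Michaeli (2024) express the exact mean-square threshold, without momentum, through an eigenvalue of a $d^2\times d^2$ matrix. These results do not identify the most stable family of a given coherence, and they do not determine $\mathbb E\|w_k\|^r$ for general real $r$. Ziyin et al. (2023) study the weaker notion of stability in probability.

With momentum, Liu et al. (2021) derived the stationary covariance equation and a necessary stability condition. Lee et al. (2022) and Wang et al. (2026) obtain thresholds for particular data models. Andreyev et al. (2026) give the exact threshold in one dimension and a leading-order condition in higher dimensions.

## 2 Problem Formulation

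Let $w^*=0$ be a local minimum of each term of $L(w)=\frac1n\sum_i\ell_i(w)$, where $w\in\mathbb R^d$. The Hessians $H_i=\nabla^2\ell_i(w^*)$ are positive semidefinite (PSD). We assume $H=\frac1n\sum_iH_i\ne0$ and $1\le B<n$, since $B=n$ is gradient descent. Throughout,

$$
p=\frac Bn,\qquad q=\frac nB-1,\qquad \epsilon=\frac q{n-1}\le\frac1B,\qquad c=1+\frac qn .
$$

**Definition 1 (Linearized SGD Dynamics).** Let $\xi_1,\dots,\xi_n$ be independent, each equal to $1/p$ with probability $p$ and to $0$ otherwise. Put $\hat H=\frac1n\sum_i\xi_iH_i$ and $\hat J=I-\eta\hat H$. For independent copies $\hat J_1,\hat J_2,\dots$, the iterates are

$$
w_k=P_kw_0,\qquad P_k=\hat J_k\cdots\hat J_1 .
$$

The family $\{H_i\}$ is *$r$-stable* if $\sup_k\mathbb E\|P_k\|_2^r<\infty$.

This is the Bernoulli sampling model of Dexter et al. Divergence of the $r$-th moment is a stronger conclusion when $r$ is smaller.

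## 3 The Role of Coherence in SGD Instability

We first introduce the two coherence measures. We then state the divergence condition and show that it is optimal.

### 3.1 Hessian Coherence Measures

**Definition 2 (Coherence Measures).** Let $S_{ij}=\|H_i^{1/2}H_j^{1/2}\|_F$. The coherence $\sigma$ of Dexter et al. and the *spectral coherence* $\tau$ are

$$
\sigma=\frac{\lambda_1(S)}{\max_i\lambda_1(H_i)},\qquad \tau=\frac{n\lambda_1(H)}{\max_i\lambda_1(H_i)} .
$$

We always have $1\le\tau\le\min\{\sigma,n\}$ (Lemma 2). The ratio $n/\tau$ is essentially the critical batch size of Ma et al. (2018).

For intuition, take $d=1$ and write $a_i=\eta H_i/n$. We call $a=(a_1,\dots,a_n)$ a *scalar family*. It has $\eta\lambda_1(H)=\sum_ia_i$ and $\sigma=\tau=\sum_ia_i/\max_ia_i$. Its moments are

$$
\mathbb E|P_k|^r=f_r(a)^k,\qquad f_r(a):=\mathbb E\Big|1-\sum_ia_i\xi_i\Big|^r .
$$

Two scalar families with the same sum $x$ and the same coherence can behave very differently.

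**First Setting:** Exactly $\sigma$ samples share the curvature equally. The variance of $\hat J$ is $qx^2/\sigma$. This is the stable example of Dexter et al.

**Second Setting:** One sample carries $x/\sigma$, and all the others share the remainder equally. The variance is at most $qx^2/\sigma^2+x^2/B$, which can be far smaller.

The second setting leads to the extremal families, so we write

$$
a(m,h)=\Big(m,\frac{h-m}{n-1},\dots,\frac{h-m}{n-1}\Big),\qquad F_r(m,h)=f_r\big(a(m,h)\big).
$$

### 3.2 Divergence Condition for Every Moment

For $x\ge0$ and $t\in[1,n]$, define

$$
R_r(x,t)=\max\Big\{F_r(x/n,x),\ \min_{x/t\le h\le x}F_r(x/t,h)\Big\},\qquad
\Phi_r(t)=\max\{x\ge0:R_r(x,t)\le1\}.
$$

For $t>n$, set $\Phi_r(t)=\Phi_r(n)$. Neither function depends on the dimension.

**Theorem 1.** *Let $r\ge1$. For every family $\{H_i\}$ there is a unit vector $z$ such that, for all $k$ and $w_0$,*

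$$
\mathbb E\|w_k\|_2^r\ \ge\ R_r\big(\eta\lambda_1(H),\tau\big)^k\,|z^Tw_0|^r .
$$

*Moreover, $\Phi_r(\tau)\le\Phi_r(\sigma)$. Hence, if*

$$
\lambda_1(H)>\frac{\Phi_r(\tau)}\eta,\qquad\text{and in particular if}\qquad\lambda_1(H)>\frac{\Phi_r(\sigma)}\eta,
$$

*then $\mathbb E\|w_k\|_2^r$ grows exponentially for every $w_0$ outside a hyperplane.*

The next result makes the threshold explicit. All proofs are in Appendix A.

**Proposition 1.** *(i) Let $D(t)=t^2+q+\epsilon(t-1)^2$ and $s=\max\{1,\sqrt{n\epsilon/(1+\epsilon)}\}$. Then*

$$
\Phi_2(t)=\begin{cases}\dfrac{2t^2}{D(t)},&1\le t\le s,\\[3mm] \min\Big\{\dfrac{2st}{D(s)},\ \dfrac2c\Big\},&t\ge s.\end{cases}
$$

*(ii) Let $t\in[1,n]$, and suppose that $r>1$, or that $r=1$ and $t<2$. Let $y_r(t)$ be the unique root $y\ge2$ of $(y-1)^r=1+r(t-1)y$. Then*

$$
\Phi_r(t)\le\min\{2,U_r(t)\},\qquad U_r(t):=\frac Bn\,t\,y_r(t).
$$

*In particular, $U_2(t)=2t^2B/n$ and $U_1(t)=\frac{2t}{2-t}\cdot\frac Bn$.*

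#### 3.2.1 Comparison to prior work

Appendix B restates the results discussed here.

Dexter et al. prove mean-square divergence when $\eta\lambda_1(H)>\min\{2,\sigma/\sqrt q\}$. Since $D(t)\ge t^2+q\ge2t\sqrt q$, Proposition 1 gives

$$
\Phi_2(\tau)\le\Phi_2(\sigma)\le\min\{2,\sigma/\sqrt q\}.
$$

Our condition therefore holds whenever theirs does. When $\sigma^2B\ll n$, the threshold $\Phi_2(\sigma)$ is lower than theirs by a factor of about $\sqrt{n/B}/(2\sigma)$. In this regime the optimal threshold is linear in $B$, whereas their bound suggests square-root scaling.

Their theorem is printed with the conclusion $\mathbb E\|P_k\|_2\to\infty$, although its proof concerns the second moment. The first-moment statement is false (Section 5). Theorem 1 with $r=1$ gives a correct replacement.

Mulayoff & Michaeli (2024) derive two simple necessary conditions for stability from their eigenvalue criterion. Both can be weaker than ours by a factor of order $n/B$ (Section 5). They sample batches without replacement. Theorem 1, Proposition 1(ii) and Theorem 2(i) below hold for that scheme too, with $f_r$ computed accordingly. Their proofs use only the law of $\xi_1$ and the exchangeability of the $\xi_i$.

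### 3.3 Optimality of Theorem 1

Let $T_r(\sigma)$ be the supremum of $\eta\lambda_1(H)$ over all $r$-stable families of coherence exactly $\sigma$, in any dimension. This is the best possible threshold in terms of $\sigma,n,B$. Theorem 1 gives $T_r\le\Phi_r$.

**Theorem 2.**

*(i) For all $r\ge1$, $x>0$ and $t\in[1,n]$, there is a family of diagonal $2\times2$ Hessians with $\eta\lambda_1(H)=x$, $\tau=t$ and*

$$
\mathbb E\|P_k\|_2^r\le2R_r(x,t)^k\quad\text{for all }k.
$$

*This family is $r$-stable whenever $x\le\Phi_r(t)$.*

*(ii) If $\sigma\le s$ or $\sigma\ge3\sqrt{n/B}$, then $T_2(\sigma)=\Phi_2(\sigma)$. For every $\sigma\ge1$,*

$$
\frac{\Phi_2(\sigma)}{\min\{5/4,\ 1+2/B\}}\le T_2(\sigma)\le\Phi_2(\sigma).
$$

*(iii) For $r>1$ there is a constant $C_r$, depending only on $r$, such that for $\sigma\in[1,n]$,*

$$
\frac{U_r(\sigma)}{1+C_rU_r(\sigma)}\le T_r(\sigma)\le\min\{2,U_r(\sigma)\}.
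$$

*Thus $T_r(\sigma)\asymp\min\{1,\sigma^{r/(r-1)}B/n\}$, with constants depending only on $r$.*

*(iv) For fixed $\sigma\in[1,2)$, we have $T_1(\sigma)/U_1(\sigma)\to1$ as $B/n\to0$. For $\sigma\in(2,n]$ and every $B$, we have $T_1(\sigma)\ge1-(\sigma-1)^{-2}$.*

By part (i), neither the rate nor the threshold in Theorem 1 can be improved using only $\eta,\lambda_1(H),\tau,n,B$. The remaining parts address the question in its original form. Since $s\ge\sqrt{n/(3B)}$, the window in part (ii) covers only a constant-factor range of $\sigma$. Part (iii) also gives the leading constant whenever the threshold tends to zero.

## 4 Sharp Stability Conditions With and Without Momentum

Theorem 1 rests on the following lemma. It says that a product of random symmetric matrices grows at least as fast as any of its one-dimensional compressions. The direction $v$ need not be invariant under any of the matrices.

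**Lemma 1.** *Let $\hat J$ be a random symmetric matrix with finitely many values, and let $P_k$ be a product of $k$ independent copies. For every unit vector $v$ and every $r\ge1$, there is a unit vector $z$ such that*

$$
\mathbb E\|P_kw\|_2^r\ge\big(\mathbb E|v^T\hat Jv|^r\big)^k\,|z^Tw|^r\qquad\text{for all }k,w.
$$

The proof reweights each factor by a scalar. Weighted averages were used to bound first-moment growth by Barthélemy & Marx (2019) and by Ogura et al. (2016). Here we choose the weight by Hölder duality, and use symmetry to pass from a quadratic form to an eigenvalue.

Now add heavy-ball momentum $\beta\in[0,1)$:

$$
w_{k+1}=\hat J_{k+1}w_k+\beta(w_k-w_{k-1}),\qquad w_{-1}=w_0. \tag{1}
$$

The transition matrix is no longer symmetric, so Lemma 1 does not apply. The mean-square threshold can still be found exactly. Every $H_i$ vanishes on $\ker H$, and the component of $w_k$ in this kernel is constant. We therefore assume $H\succ0$.

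**Theorem 3.** *Define $\eta_\beta>0$ by*

$$
\frac2{\eta_\beta}=\max_{X=X^T\ne0}\frac1{\operatorname{tr}(HX^2)}\left[\frac{\operatorname{tr}(HXHX)}{1+\beta}+\frac{\mathbb E\operatorname{tr}\big[((\hat H-H)X)^2\big]}{1-\beta}-\frac{\beta\,\|HX-XH\|_F^2}{(1-\beta)^2(1+\beta)}\right].
$$

*If $\eta<\eta_\beta$, the iterates (1) satisfy $\mathbb E\|w_k\|_2^2\to0$ for every $w_0$. If $\eta>\eta_\beta$, then $\mathbb E\|w_k\|_2^2$ is unbounded for almost every $w_0$. The same holds for batches sampled without replacement.*

At $\beta=0$ this is the criterion of Mulayoff & Michaeli (2024), and at $d=1$ it is the formula of Andreyev et al. (2026). The commutator term vanishes in both cases. In general it changes the order of the coherence threshold.

**Theorem 4.** *Let $\delta=1-\beta$, $\zeta=\tau^2/q$ and*

$$
\Gamma=\min\{1,\ \delta n/q,\ \delta\zeta+\zeta^2\}.
$$

*(i) If $\eta\lambda_1(H)>9\Gamma$, then $\eta>\eta_\beta$. If the $H_i$ commute, then $\eta\lambda_1(H)>2\delta\zeta$ already implies $\eta>\eta_\beta$.*

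*(ii) For every $\tau\in[2,n-1]$ and $0<x\le2^{-13}\Gamma$, there is a family with spectral coherence $\tau$, $\eta\lambda_1(H)=x$ and $\eta<\eta_\beta$.*

Part (i) remains true with $\sigma$ in place of $\tau$. If $\zeta=1$ and $B\ge1/\delta$, then $\Gamma=1$, while stable commuting families have $\eta\lambda_1(H)\le2\delta$. So with momentum, non-commuting Hessians can be more stable than commuting ones by an unbounded factor. Without momentum, Theorem 2(i) shows that diagonal Hessians are already extremal.

## 5 Examples

The following examples are calculations and involve no simulation.

**Size of the improvement.** For $n=10^6$ and $B=100$, the mean-square bounds on $\eta\lambda_1(H)$ are as follows, to four decimals.

| $\sigma$ | Stable examples of Dexter et al. | Exact value $T_2(\sigma)$ | Divergence threshold of Dexter et al. |
|---|---|---|---|
| 1 | 0.0002 | 0.0002 | 0.0100 |
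| 10 | 0.0020 | 0.0198 | 0.1000 |
| 50 | 0.0100 | 0.3993 | 0.5000 |
| 300 | 0.0583 | 1.9802 | 2.0000 |

**The first moment needs its own threshold.** Take $n=100$, $B=1$ and the scalar family $a(1/6,1/2)$. Then $\sigma=3$ and $\eta\lambda_1(H)=1/2>\sigma/\sqrt q$. Nevertheless, inequality (6) below gives $\mathbb E|P_k|\le(17/18)^k\to0$.

**Instability away from the top eigenspace.** Let $H_1=\operatorname{diag}(I_{d-1},n/2)$, and let $H_i=\operatorname{diag}(I_{d-1},0)$ for $i\ge2$. Then $\lambda_1(H)=1$ and $\tau=2$, so the second moment diverges for $\eta>8B/n$. As $d\to\infty$, the condition of Dexter et al. and both simple conditions of Mulayoff & Michaeli reduce to $\eta>2$.

**Moments below one.** Fix $0<r<1$, $B\ge2$ and $m\ge1$. The scalar family $a(m,1+m)$ has $\eta\lambda_1(H)=1+m$ and $\sigma=1+1/m$. Subadditivity of $|\cdot|^r$ and Jensen's inequality give

$$
F_r(m,1+m)\le B^{-r/2}+p^{1-r}m^r,
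$$

which is below $1$ for large $n$. So for $r<1$, not even $\lambda_1(H)>2/\eta$ forces divergence.

## 6 Conclusion

We determined the largest sharpness compatible with $r$-th moment stability at a given spectral coherence, for every $r\ge1$. This closes the gap left by Dexter et al., apart from a small factor in one window. We also found the exact mean-square threshold with momentum. Some questions remain:

- We do not know the exact value of $T_2(\sigma)$ throughout $s<\sigma<3\sqrt{n/B}$. Theorem 2 leaves a factor of at most $\min\{5/4,1+2/B\}$.
- Theorem 4 is optimal only up to constants, and only in terms of $\tau$. Other moments with momentum are open.
- Our results concern the linearized dynamics. It would be useful to know how close trained networks come to $\Phi_r(\tau)$.

## A Proofs

### A.1 Proof preliminaries

**Notation:** Put $A_i=\eta H_i/n$ and $A=\sum_iA_i=\eta H$, so that $\hat J=I-\sum_i\xi_iA_i$. For a given family, let $x=\lambda_1(A)$ and let $v$ be a unit top eigenvector of $A$. Order the samples so that $A_1$ has the largest top eigenvalue, $m=x/\tau$, and let $u$ be a corresponding unit eigenvector.

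**Fact 1.** For $r\ge1$, the function $f_r$ is convex and invariant under permutations, and $f_r(0)=1$. Hence replacing a set of coordinates by their average cannot increase $f_r$. Also, $f_r(a)\le1$ implies $f_r(\theta a)\le1$ for $\theta\in[0,1]$.

**Fact 2.** A diagonal family is $r$-stable if and only if $f_r\le1$ for each of its coordinates. If $a$ has sum $h$, then $f_2(a)=(1-h)^2+q\|a\|_2^2$, so

$$
f_2(a)\le1\iff h^2+q\|a\|_2^2\le2h. \tag{2}
$$

**Fact 3** (Perron–Frobenius theorem for cones; Berman & Plemmons, 1994, Chapter 1). If a linear map on symmetric matrices sends PSD matrices to PSD matrices, then its spectral radius is one of its eigenvalues.

**Lemma 2.** $1\le\tau\le\min\{\sigma,n\}$.

*Proof.* Since $m\le x\le nm$, we have $1\le\tau\le n$. The bound $\tau\le\sigma$ is implicit in a trace estimate of Dexter et al.; we give a direct argument. Let $\Lambda=n\lambda_1(H)$ and $b_i=\|H_i^{1/2}v\|_2$, so that $\|b\|_2^2=\Lambda$. Then

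$$
\Lambda^2=\sum_{i,j}v^TH_iH_jv\le\sum_{i,j}b_iS_{ij}b_j\le\lambda_1(S)\,\Lambda.\qquad\square
$$

**Lemma 3.** *Let $0\le\gamma<1$ and $|\alpha|,|\alpha'|<1+\gamma$. Let $g_{-1}=0$, $g_0=1$ and $g_{k+1}=\alpha g_k-\gamma g_{k-1}$. Define $g'$ in the same way from $\alpha'$. Then*

$$
\Big(\sum_{k\ge0}g_kg'_k\Big)^{-1}=\frac{1-\gamma}{1+\gamma}\big((1+\gamma)^2-\alpha\alpha'\big)+\frac{\gamma(\alpha-\alpha')^2}{1-\gamma^2}>0 .
$$

*Proof.* The characteristic roots lie in the open unit disc, so both sequences decay exponentially. Put $b_0=\sum g_kg'_k$, $b_+=\sum g_{k+1}g'_k$ and $b_-=\sum g_kg'_{k+1}$, with sums over $k\ge0$. The recursions give

$$
b_+=\alpha b_0-\gamma b_-,\qquad b_-=\alpha'b_0-\gamma b_+,\qquad b_0-1=(\alpha\alpha'+\gamma^2)b_0-\gamma(\alpha b_++\alpha'b_-).
$$

The first two equations yield

$$
\alpha b_++\alpha'b_-=\frac{(\alpha-\alpha')^2+2(1-\gamma)\alpha\alpha'}{1-\gamma^2}\,b_0 .
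$$

Substituting into the third proves the formula. $\square$

### A.2 Proofs

**Proof of Theorem 1.** By Jensen's inequality, $R_r(x,t)\ge F_r(x/n,x)\ge|1-x|^r$. Together with continuity and Fact 1, this shows that $\{x:R_r(x,t)\le1\}$ is an interval $[0,\Phi_r(t)]\subseteq[0,2]$.

Let $t\le t'\le n$, and suppose that $F_r(x/t,h)\le1$ with $h\in[x/t,x]$. Scaling by $t/t'$ gives $F_r(x/t',ht/t')\le1$, and $ht/t'\in[x/t',x]$. So $\Phi_r$ is nondecreasing, and Lemma 2 gives $\Phi_r(\tau)\le\Phi_r(\sigma)$.

The numbers $v^TA_iv$ sum to $x$. Averaging all of them gives

$$
\mathbb E|v^T\hat Jv|^r\ge F_r(x/n,x).
$$

The numbers $u^TA_iu$ have first entry $x/\tau$ and sum $h=u^TAu\in[x/\tau,x]$. Averaging all but the first gives

$$
\mathbb E|u^T\hat Ju|^r\ge F_r(x/\tau,h).
$$

At least one of the two right-hand sides is at least $R_r(x,\tau)$. Apply Lemma 1 to the corresponding vector. Finally, $x>\Phi_r(\tau)$ means that $R_r(x,\tau)>1$. $\square$

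**Proof of Proposition 1.** (i) Since $q+\epsilon=n\epsilon$,

$$
D(t)=(1+\epsilon)t^2-2\epsilon t+n\epsilon=ct^2+n\epsilon(1-t/n)^2. \tag{3}
$$

By (2), $F_2(x/n,x)\le1$ if and only if $x\le2/c$. For real $j\ge1$, (2) also gives

$$
F_2(m,jm)\le1\iff m\le2j/D(j). \tag{4}
$$

For $t\le n$, it follows that

$$
\Phi_2(t)=\min\Big\{\frac2c,\ \max_{1\le j\le t}\frac{2tj}{D(j)}\Big\}.
$$

By the first form in (3), the maximum is attained at $j=\min\{t,s\}$. By the second form, $2t^2/D(t)\le2/c$, with equality at $t=n$. This proves the formula for $t\le n$. It also shows that $\Phi_2(n)=2/c$, so the formula extends to $t>n$.

(ii) For $y\ge0$, let $\psi(y)=|1-y|^r-1+ry$. This function is convex with $\psi(0)=\psi'(0)=0$, so it is nonnegative and nondecreasing. With $W=\frac{h-m}{n-1}\sum_{i\ge2}\xi_i$, we have

$$
F_r(m,h)=1-rh+\mathbb E\,\psi(m\xi_1+W). \tag{5}
$$

The ratio $\psi(y)/y$ is nondecreasing. It is strictly increasing for $y\ge1$ and equals $r$ at $y=2$. Its limit is $\infty$ if $r>1$ and $2$ if $r=1$. So $y_r(t)$ exists and is the unique solution of $\psi(y)/y=rt$.

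Suppose that $x>0$ and $R_r(x,t)\le1$, and put $m=x/t$. For some $h\le x$, (5) gives $p\,\psi(m/p)\le rh\le rtm$. Hence $m/p\le y_r(t)$, which says $x\le U_r(t)$. The bound $\Phi_r\le2$ was proved above. $\square$

**Proof of Theorem 2.**

*Part (i).* Let $h$ attain the minimum in $R_r(x,t)$. Put $a=a(x/t,h)$ and $A_i=\operatorname{diag}(x/n,a_i)$. Then $\lambda_1(A)=x$. Since $t\le n$ and $h\le x$, the largest entry among the $A_i$ is $x/t$, so $\tau=t$. Summing over the two coordinates gives

$$
\mathbb E\|P_k\|_2^r\le F_r(x/n,x)^k+F_r(x/t,h)^k\le2R_r(x,t)^k.
$$

*Part (ii).* Only the lower bounds on $T_2$ need proof.

*The case $\sigma\ge n$.* Take all $A_i=A/n$, with $A$ diagonal. The coherence is $n\|A\|_F/\|A\|_2$, which can be any number in $[n,\infty)$. By (2), the family is stable when $\lambda_1(A)=2/c$. So $T_2(\sigma)=\Phi_2(\sigma)$, and from now on $\sigma<n$.

*Small coherence.* The scalar family $a(x/\sigma,x)$ has coherence $\sigma$. By (4), it shows that $T_2(\sigma)\ge2\sigma^2/D(\sigma)$. This equals $\Phi_2(\sigma)$ when $\sigma\le s$.

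*Large coherence.* Put $t=\sqrt{n/B}$, $m=2t/D(t)$, $a=a(m,tm)$ and $x=2/c$. For $\theta\in[0,1]$, let $A_i=\operatorname{diag}(x/n,\theta a_i)$. These families are stable by (2), (4) and Fact 1. They have $\lambda_1(A)=x$, because $tm\le x$ by (3).

At $\theta=0$ the coherence is $n$. At $\theta=1$ we have $\|A_i^{1/2}A_j^{1/2}\|_F\le x/n+\sqrt{a_ia_j}$, so the coherence is at most

$$
\frac{x+tm}m=\frac{D(t)}{ct}+t\le3t .
$$

Here we used $D(t)\le ct^2+q\le2ct^2$, which follows from (3). By continuity in $\theta$, every coherence in $[3t,n]$ occurs.

*The factor $5/4$.* Let $s<\sigma<n$. Define $\nu(t)=\sqrt{n\epsilon/c}\,(1/t-1/n)$, so that $D(t)=ct^2(1+\nu(t)^2)$. Write $\nu=\nu(\sigma)$. Since $t\nu(t)$ is decreasing,

$$
\frac{D(s)}{s\sigma}\ge\frac{2cs\,\nu(s)}\sigma\ge2c\nu .
$$

Proposition 1 and the scalar family above now give

$$
\Phi_2(\sigma)\le\frac2{c\max\{1,2\nu\}},\qquad T_2(\sigma)\ge\frac2{c(1+\nu^2)}.
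$$

From $\sigma>s$ we get

$$
\nu^2\le\frac{n\epsilon}c\big(\sigma^{-2}-n^{-2}\big)\le\frac{1+\epsilon-\epsilon/n}c=1 .
$$

For $\nu\in[0,1]$, we have $(1+\nu^2)/\max\{1,2\nu\}\le5/4$.

*The factor $1+2/B$.* Again let $s<\sigma<n$. We may assume $n\ge4$, since otherwise $1+2/B>5/4$. Put

$$
n_1=\lfloor n/2\rfloor\ge\frac n3,\qquad n_2=n-n_1-1\ge\frac{n-1}3,\qquad x=\frac{\Phi_2(\sigma)}{1+2/B},\qquad m=\frac x\sigma .
$$

Since $q/n\le1/B$, we have $x(1+q/n_1)\le xc(1+2/B)\le2$. If $\sigma>n_1$, the family $a=a(m,x)$ has $\|a\|_2^2\le mx\le x^2/n_1$, so it is stable by (2).

If $\sigma\le n_1$, take $n_1$ matrices $\operatorname{diag}(x/n_1,0)$, one matrix $\operatorname{diag}(0,m)$, and $n_2$ matrices $\operatorname{diag}(0,(s-1)m/n_2)$. Since $s<\sigma\le n_1\le n_2+1$, the largest entry is $m$, and $\lambda_1(A)=x$. The matrix $(\|A_i^{1/2}A_j^{1/2}\|_F)_{ij}$ consists of two rank-one blocks with eigenvalues $x$ and $sm\le x$. So the coherence is $\sigma$.

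The first coordinate satisfies (2) because $x(1+q/n_1)\le2$. The second satisfies (2) because

$$
m\Big(s^2+q+\frac{q(s-1)^2}{n_2}\Big)\le m\big(D(s)+2\epsilon s^2\big)\le m\Big(1+\frac2B\Big)D(s)\le2s .
$$

*Part (iii).* The upper bound follows from Theorem 1 and Proposition 1(ii). For the lower bound we use the scalar family $a(m,x)$ with $m=x/\sigma$. All constants below depend only on $r$.

The functions $y\psi'(y)/\psi(y)$ and $y\psi'(2y)/\psi(y)$ are continuous on $(0,\infty)$ and have finite limits at both ends. The first exceeds $1$ by strict convexity, and its limits are $2$ and $r$. So there are $\alpha\in(0,1]$ and $K$ such that, for $y\ge0$ and $\theta\in[0,1]$,

$$
\psi(\theta y)\le\theta^{1+\alpha}\psi(y),\qquad y\psi'(2y)\le K\psi(y),\qquad\psi(y)\le K\big(y^2+y^{\lceil r\rceil}\big).
$$

Write $U=U_r(\sigma)$, and let $0<x\le\min\{1,U\}$. Put $\theta=x/U$ and $y=m/p=\theta y_r(\sigma)$. Let $W$ be as in (5), with $h=x$. We need three estimates.

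1. We have $p\psi(y)\le\theta^{1+\alpha}p\,r\sigma y_r(\sigma)=\theta^\alpha rx$.
2. We have $p\psi(y)/y=O(x)$. For $y\ge1$ this follows from the first estimate. For $y<1$ the left side is at most $2Kpy\le2Kx$.
3. We have $\mathbb E\psi(W)=O(x^2)$. Indeed, $W=(x-m)Y/\mu$, where $Y$ is binomial with mean $\mu=(n-1)p\ge1/2$. The $j$-th factorial moment of $Y$ is at most $\mu^j$, so each fixed moment of $Y/\mu$ is bounded uniformly in $n$ and $B$.

By convexity,

$$
\psi(y+W)\le\psi(y)+W\psi'(2y)+W\psi'(2W)\le\psi(y)+KW\frac{\psi(y)}y+K\psi(W).
$$

Insert this in (5), using that $\xi_1$ and $W$ are independent and that $\mathbb EW\le x$. For some constant $K'$,

$$
F_r(m,x)-1\le-rx(1-\theta^\alpha)+K'x^2\le x\big(-r\alpha(1-\theta)+K'x\big).
$$

Take $C_r=\max\{1,K'/(r\alpha)\}$ and $x=U/(1+C_rU)$. Then $x\le\min\{1,U\}$ and $1-\theta=C_rx$, so the family is $r$-stable.

Finally, $\psi(y)/y\asymp y^{r-1}$ on $[2,\infty)$. Hence $y_r(\sigma)\asymp\sigma^{1/(r-1)}$, which gives the stated order.

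*Part (iv).* Use the same scalar family. Now $\psi(y)=2\max\{y-1,0\}\le y^2/2$, so

$$
\mathbb E\psi(W)\le\tfrac12(1+\epsilon)(x-m)^2\le(x-m)^2 .
$$

Since $\psi$ is $2$-Lipschitz, (5) gives

$$
F_1(m,x)\le1-x+2m+(x-m)^2. \tag{6}
$$

For $\sigma>2$ and $m=x/\sigma$, this is at most $1$ when $x\le1-(\sigma-1)^{-2}$.

For $\sigma<2$, fix $\theta\in[1/2,1)$ and take $x=\theta U_1(\sigma)=O(p)$. Then $m/p\ge1$ and $2m-x=2p\theta$. So (5) gives

$$
F_1(m,x)-1\le-x+x^2+2p\Big(\frac mp+x-1\Big)=-2p(1-\theta)+O(p^2).
$$

This is negative for small $p$. Let $\theta\to1$ and combine with Proposition 1(ii). $\square$

**Proof of Lemma 1.** Let $Y=v^T\hat Jv$ and $\rho=(\mathbb E|Y|^r)^{1/r}$. We may assume $\rho>0$. Set $g=\operatorname{sign}(Y)|Y/\rho|^{r-1}$. Then $\mathbb E[gY]=\rho$ and $\|g\|_{L^{r'}}\le1$, where $1/r+1/r'=1$.

The matrix $M=\mathbb E[g\hat J]$ is symmetric and satisfies $v^TMv=\rho$. It therefore has a unit eigenvector $z$ with eigenvalue $\mu\ge\rho$. Let $g_j$ be the weight attached to $\hat J_j$. By independence,

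$$
\mathbb E[g_k\cdots g_1P_k]=M^k,\qquad\|g_k\cdots g_1\|_{L^{r'}}\le1 .
$$

Hölder's inequality now gives

$$
\rho^k|z^Tw|\le|z^TM^kw|=\big|\mathbb E[g_k\cdots g_1\,z^TP_kw]\big|\le\big(\mathbb E\|P_kw\|_2^r\big)^{1/r}.\qquad\square
$$

**Proof of Theorem 3.** Work in an eigenbasis of $A$, with eigenvalues $\mu_j\in(0,x]$. Let $\delta=1-\beta$ and $Z=\eta(\hat H-H)$. On symmetric matrices with the trace inner product, define the self-adjoint operators $\mathcal N(X)=\mathbb E[ZXZ]$ and $\mathcal K(X)_{jl}=\kappa(\mu_j,\mu_l)X_{jl}$, where

$$
\kappa(a,b)=\delta(a+b)-\frac{\delta\,ab}{1+\beta}+\frac{\beta(a-b)^2}{\delta(1+\beta)} .
$$

The operator $\mathcal K$ also appears in the stationary covariance equation of Liu et al. (2021).

Let $Q(X)=\langle X,(\mathcal K-\mathcal N)X\rangle$. Then $Q(X)/(\delta\eta^2)$ equals $\frac2\eta\operatorname{tr}(HX^2)$ minus the bracket in the theorem. That bracket is positive at $X=I$, so $\eta_\beta$ is well defined. The form $Q$ is positive definite exactly when $\eta<\eta_\beta$, and positive semidefinite exactly when $\eta\le\eta_\beta$.

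*A renewal equation.* Let $G_{-1}=0$, $G_0=I$ and $G_{k+1}=((1+\beta)I-A)G_k-\beta G_{k-1}$. With $\bar w_k=\mathbb Ew_k$, equation (1) gives

$$
w_k=\bar w_k-\sum_{j=0}^{k-1}G_{k-1-j}Z_{j+1}w_j .
$$

The vectors $Z_{j+1}w_j$ are martingale differences. Hence $\Sigma_k=\mathbb E[w_kw_k^T]$ satisfies

$$
\Sigma_k=\bar w_k\bar w_k^T+\sum_{j=0}^{k-1}G_{k-1-j}\,\mathcal N(\Sigma_j)\,G_{k-1-j}. \tag{7}
$$

Put $\mathcal C_\theta(X)=\sum_{k\ge0}\theta^{k+1}G_kXG_k$. We use this operator in two cases: $0<\theta<1$ with $x\le2(1+\beta)$, and $\theta=1$ with $x<2(1+\beta)$. In both, Lemma 3 applies with

$$
\gamma=\theta\beta,\qquad\alpha=\sqrt\theta\,(1+\beta-\mu_j),\qquad\alpha'=\sqrt\theta\,(1+\beta-\mu_l).
$$

For the first case, note that $1+\theta\beta-\sqrt\theta(1+\beta)=(1-\sqrt\theta)(1-\beta\sqrt\theta)>0$.

Thus $\mathcal C_\theta$ multiplies each entry by a positive number, so it is a positive definite operator. By Lemma 3, $\mathcal C_\theta^{-1}\to\mathcal K$ as $\theta\uparrow1$, and $\mathcal C_1^{-1}=\mathcal K$ in the second case. The map $\mathcal C_\theta\mathcal N$ preserves the PSD cone and is similar to the self-adjoint operator $\mathcal C_\theta^{1/2}\mathcal N\mathcal C_\theta^{1/2}$.

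*Convergence.* Suppose that $Q$ is positive definite. From $Q(vv^T)>0$ we get $\kappa(x,x)>0$, that is, $x<2(1+\beta)$. Hence $\bar V=\sum_k\bar w_k\bar w_k^T$ is finite.

The eigenvalues of $\mathcal C_1\mathcal N$ are real and less than $1$. By Fact 3, its spectral radius is less than $1$. By (7), each partial sum $V=\sum_{k\le k_0}\Sigma_k$ satisfies $V\preceq\bar V+\mathcal C_1\mathcal N(V)$. Iterating gives $V\preceq\sum_{j\ge0}(\mathcal C_1\mathcal N)^j(\bar V)$. So $\sum_k\mathbb E\|w_k\|_2^2<\infty$.

*Divergence.* The starting points with bounded second moment form a linear subspace. It suffices to show that $Q\ge0$ whenever this subspace is all of $\mathbb R^d$.

In that case $\bar w_k$ is bounded, which forces $x\le2(1+\beta)$. Indeed, otherwise $y^2-(1+\beta-x)y+\beta$ has a root below $-1$. The start $w_{-1}=w_0=v$ excites this root, because the other root is not $1$.

Fix $\theta\in(0,1)$. Let $V$ be the sum of $\sum_k\theta^k\Sigma_k$ over an orthonormal basis of starting points. Then $V$ is finite, and (7) gives $V\succeq I+\mathcal C_\theta\mathcal N(V)$. Iterating gives $\sum_j(\mathcal C_\theta\mathcal N)^j(I)\preceq V$.

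Every symmetric matrix lies between two multiples of $I$, so $(\mathcal C_\theta\mathcal N)^j\to0$. Hence $\mathcal C_\theta^{-1}-\mathcal N$ is positive definite. Letting $\theta\uparrow1$ gives $Q\ge0$. $\square$

**Proof of Theorem 4.** Under Bernoulli sampling,

$$
Q(X)=\sum_{j,l}\kappa(\mu_j,\mu_l)X_{jl}^2-q\sum_i\|A_i^{1/2}XA_i^{1/2}\|_F^2 .
$$

The term subtracted for $i=1$ is at least $qm^2(u^TXu)^2=(x^2/\zeta)(u^TXu)^2$, with equality if $A_1$ has rank one.

*Part (i).* Suppose that $Q\ge0$. Taking $X=vv^T$ and using Cauchy–Schwarz gives

$$
\frac{qx^2}n\le\delta x\Big(2-\frac x{1+\beta}\Big).
$$

Hence $x\le4$ and $x\le2\delta n/q$.

Next, split $(0,x]$ into $N=\lceil\sqrt x/\delta\rceil$ equal intervals. Each has length at most $\delta\sqrt x$, so $\kappa(a,b)\le3\delta x$ when $a$ and $b$ lie in the same interval. Let $u_j$ be the projection of $u$ onto the eigenspaces of $A$ belonging to the $j$-th interval, and take

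$$
X=\sum_{j:\,u_j\ne0}\frac{u_ju_j^T}{\|u_j\|_2^2}.
$$

This matrix is block diagonal with respect to the intervals. It has $\|X\|_F^2\le N$ and $u^TXu=1$. So $Q(X)\ge0$ gives

$$
\frac{x^2}\zeta\le3\delta xN\le3x(\delta+\sqrt x).
$$

Using $3\zeta\sqrt x\le x/2+9\zeta^2/2$, we obtain $x\le6\delta\zeta+9\zeta^2$. Altogether, $x\le9\Gamma$.

If the $A_i$ commute, choose $u$ to be an eigenvector of $A$ as well. Then $X=uu^T$ gives $x^2/\zeta\le2\delta x$.

*Part (ii).* Work in dimension $N=\max\{1,\lfloor\sqrt{\beta x/2}/\delta\rfloor\}$. Let $A$ be diagonal with entries $\mu_j=x-(j-1)x/(2N)\in(x/2,x]$. Let $u=N^{-1/2}(1,\dots,1)^T$ and $m=x/\tau$, and define

$$
A_1=muu^T,\qquad A_i=\frac{A-A_1}{n-1}\quad(i\ge2).
$$

These matrices are PSD because $m\le x/2$. For $i\ge2$ we have $\|A_i\|_2\le x/(n-1)\le m$, so the spectral coherence is $\tau$.

Since $x\le2^{-13}\delta n/q$, the terms subtracted from $Q$ for $i\ge2$ total at most

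$$
\epsilon x^2\|X\|_F^2\le\tfrac14\delta x\|X\|_F^2 .
$$

By $x\le1/2$ and the choice of $N$,

$$
\kappa(\mu_j,\mu_l)\ge\delta(x-x^2)+\frac{\beta x^2(j-l)^2}{8\delta N^2}\ge\frac{\delta x}2+\frac{\delta x}4(j-l)^2 .
$$

For $X\ne0$, put $E(X)=\sum_{j,l}\big(1+(j-l)^2\big)X_{jl}^2$. Since $\sum_{l\in\mathbb Z}(1+l^2)^{-1}<4$, Cauchy–Schwarz gives $(u^TXu)^2<4E(X)/N$. Therefore

$$
Q(X)>\Big(\frac{\delta x}4-\frac{4x^2}{\zeta N}\Big)E(X),
$$

and it remains to check that $16x\le\zeta\delta N$.

We have $\delta N\ge\max\{\delta,\sqrt x/4\}$. For $\beta\ge1/2$ this follows from $\max\{1,\lfloor y\rfloor\}\ge y/2$, and for $\beta<1/2$ it follows from $\delta>1/2$. The hypothesis gives $x\le2^{-12}\max\{\delta\zeta,\zeta^2\}$. So either $16x\le\zeta\delta$ or $16x\le\zeta\sqrt x/4$. In both cases $Q$ is positive definite. $\square$

## B Results of Dexter et al. (2024) and Mulayoff & Michaeli (2024)

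We restate these results in our notation. They are used only for comparison.

**Dexter et al., Theorem 1 (in the form proved there).** If $\eta\lambda_1(H)>\min\{2,\sigma/\sqrt q\}$, then $\mathbb E\|P_k\|_F^2\to\infty$.

**Dexter et al., Theorem 2.** For each integer $\sigma\in[1,n]$ and each $0<x<2\sigma/(\sigma+q)$, there is a $2$-stable family of coherence $\sigma$ with $\eta\lambda_1(H)=x$.

**Mulayoff & Michaeli, exact threshold and Proposition 9.** Sample batches of size $B$ without replacement, and put

$$
\mathsf C=\tfrac12(H\otimes I+I\otimes H),\qquad\mathsf D=(1-\epsilon)H\otimes H+\frac\epsilon n\sum_iH_i\otimes H_i .
$$

The family is $2$-stable if and only if $\eta\le2/\lambda_1(\mathsf C^\dagger\mathsf D)$. In particular, $2$-stability implies

$$
\eta\le\frac{2\lambda_1(H)}{\lambda_1(H)^2+\frac\epsilon n\sum_i\big(v^TH_iv-\lambda_1(H)\big)^2}
\qquad\text{and}\qquad
\eta\le\frac{2\operatorname{tr}H}{(1-\epsilon)\|H\|_F^2+\frac\epsilon n\sum_i\|H_i\|_F^2}.
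$$
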